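\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{mytheorem}{\bf Theorem}
\newtheorem{mylemma}{\bf Lemma}
\newtheorem{mycorollary}{\bf Corollary}
\newtheorem{mydefinition}{\bf Definition}
\newtheorem{myexample}{\it Example}
\newtheorem{myremark}{Remark}
\DeclareMathOperator{\rk}{rank}
\newcommand{\F}{\mathbb{F}}

\begin{document}

\title{The Rank of the Two-Modular Fourier Transform\\ of Binary Functions of Given Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The two-modular Fourier transform (TMFT) sends a function $f:\F_2^n\to K$, where $K$ is a field of characteristic $2$, to matrices $\hat f_0,\ldots,\hat f_n$. In this paper, we ask how large their ranks can be when $f$ has algebraic degree at most $n-r$, with $1\le r\le n$. Let $B_r(k)$ be the number of $\pm1$ walks of length $k$ that reach $r$ before $-r$. We prove that $\rk\hat f_k\le B_r(k)$ for all $k$. A theorem of Wildon implies that this bound is attained when $r$ is a power of two, while for every other $r$ it is missed for at least one $n$. We then construct, for every $r$, a Boolean function of degree at most $n-r$ with $\rk\hat f_k\ge B_{r+2}(k)$ for all $k$ at once. Finally, we prove that the largest rank of $\hat f_n$ is $(1-o(1))B_r(n)$ as $n\to\infty$, uniformly in $r$ and $K$. This gives the asymptotically sharp form of the Croot--Lev--Pach lemma on $\F_2^n$ in every degree.
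\end{abstract}

\begin{IEEEkeywords}
Two-modular Fourier transform, algebraic degree, $2$-rank, Croot--Lev--Pach lemma, random walk
\end{IEEEkeywords}

\section{Introduction}

A basic measure of the complexity of a complex valued function on a finite Abelian group is the number of its nonzero Fourier coefficients. This number is also the rank of convolution by the function.

For functions on $G=(\F_2^n,+)$ with values in characteristic $2$, Hong, Viterbo and Belfiore \cite{HVB} introduced the {\em two-modular Fourier transform} (TMFT). It has one coefficient $\hat f_k$, a $2^k\times2^k$ matrix, for each member of a sequence of nested subgroups of $G$. All these matrices are triangular, with the DC-component $\hat f_0$ along the diagonal, so their eigenvalues carry little information. The size of the spectrum is instead measured by their ranks.

The last coefficient $\hat f_n$ is similar to the matrix $[f(g+g')]_{g,g'\in G}$. The rank of this matrix is used to distinguish bent functions \cite{WFQ}, and it gives the dimension of quantum codes \cite{CDZ} and storage codes \cite{Zab} on Cayley graphs. If $f$ has algebraic degree $n$, the matrix is invertible. If the degree is at most $d<n$, two bounds are known:
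\begin{equation}\label{eq:old}
\rk\hat f_n\le 2^{n-1}\qquad\mbox{and}\qquad \rk\hat f_n\le 2\sum_{j\le d/2}\binom nj .
\end{equation}
The first holds because the matrix squares to zero. The second is the lemma of Croot, Lev and Pach \cite{CLP} that led to the solution of the cap set problem (see \cite[Cor.~2.2]{DM} for this form).

Ranks of this kind have been studied for homogeneous elements of algebras with square-zero generators. For forms of odd degree in the complex exterior algebra, Lundqvist and Nicklasson \cite{LN}, continuing \cite{MSS}, give a lexicographic bound on the Hilbert series by alternating binomial sums, find a parity obstruction, and ask when their bound is attained. In characteristic $2$, Wildon \cite{Wildon} determines where multiplication by an elementary symmetric polynomial is exact. Li \cite{Li} relates the case of degree a power of two to an absorbed random walk, and constructs explicit forms of large rank in every degree in order to prove correlation bounds. To our knowledge, the largest rank of $\hat f_n$ for a general degree has not been determined, even asymptotically.

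In this paper, we ask how fast the ranks of $\hat f_0,\hat f_1,\ldots,\hat f_n$ can grow when $f$ takes values in a field and has degree at most $n-r$, where $1\le r\le n$. The answer is governed by the gambler's ruin problem. We show that $2^{1-k}\rk\hat f_k$ is at most the probability that a simple random walk reaches $\pm r$ within $k$ steps. Wildon's theorem gives equality when $r$ is a power of two. For an arbitrary $r$, rounding up to a power of two may nearly double $r$. We reduce this loss to an additive constant, by constructing a Boolean function that meets the bound at every $k$ with $r+2$ in place of $r$. We also prove that for $\hat f_n$ the bound itself is attained by Boolean functions up to a factor $1-o(1)$, uniformly in $r$.

Section~\ref{sec:back} recalls the TMFT and some facts about walks. In Section~\ref{sec:upper}, we prove the upper bound and discuss equality. In Section~\ref{sec:nested}, we construct functions of large rank one subgroup at a time. Section~\ref{sec:asym} proves the asymptotic formula, and Section~\ref{sec:cons} evaluates it.

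\section{Background}\label{sec:back}

Throughout, $K$ is a field of characteristic $2$ and $[k]=\{1,\ldots,k\}$. We write $g=(g_n,\ldots,g_1)\in G$. Every $f:G\to K$ is given by a unique multilinear polynomial in the $g_i$, whose degree is the {\em algebraic degree} $\deg f$.

\subsection{The TMFT and the group ring}

For ${\bf b}\in\F_2^k$, let $E_{\bf b}=E_{b_1}\otimes\cdots\otimes E_{b_k}$, where
\[
E_0=\begin{pmatrix}1&0\\0&1\end{pmatrix},\qquad E_1=\begin{pmatrix}1&1\\0&1\end{pmatrix}.
\]

\begin{mydefinition}(\cite{HVB})
The TMFT of $f:G\to K$ consists of $\hat f_0=\sum_g f(g)$ and the matrices
\[
\hat f_k=\sum_{g\in G}f(g)E_{\tau_k(g)},\qquad k=1,\ldots,n,
\]
where $\tau_k(g)=(g_k,g_k+g_{k-1},\ldots,g_k+g_1)$. $\hfill\square$
\end{mydefinition}

We only use that $\tau_k(g)$ is an invertible linear function of $(g_k,\ldots,g_1)$. We set
\[
\rho_K(n,d)=\max\{\rk\hat f_n:\ f:\F_2^n\to K,\ \deg f\le d\}.
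\]

Let $A_k=K[x_1,\ldots,x_k]/(x_1^2,\ldots,x_k^2)$. It has the basis $x^S=\prod_{i\in S}x_i$, $S\subseteq[k]$, and the maximal ideal $J_k=(x_1,\ldots,x_k)$. It is the group ring of $\F_2^k$, with group generators $1+x_i$. The {\em rank} of $F\in A_k$ is the rank of multiplication by $F$ on $A_k$. To a function $f$ we attach
\[
F_k=\sum_{g\in G}f(g)\prod_{i\le k}(1+x_i)^{g_i}\in A_k .
\]
The map $f\mapsto F_n$ is a bijection, and $F_k$ is obtained from $F_n$ by setting $x_{k+1}=\cdots=x_n=0$. The second part of the next lemma is Berman's description of the Reed--Muller codes \cite{Berman}.

\begin{mylemma}\label{lem:dict}
The matrix $\hat f_k$ is similar to multiplication by $F_k$. Moreover, $\deg f\le n-r$ if and only if $F_n\in J_n^r$. $\hfill\square$
\end{mylemma}

{\em Proof}: Since $E_1$ represents multiplication by $1+x$ on $K[x]/(x^2)$, the map ${\bf b}\mapsto E_{\bf b}$ is the regular representation of $\F_2^k$. Composing the regular representation with an automorphism of the group gives an equivalent representation. This proves the first part. The coefficient of $x^S$ in $F_n$ is $\sum_g f(g)\prod_{i\in S}g_i$. Hence $F_n\in J_n^r$ means that $f$ is orthogonal to all monomials of degree less than $r$. By the duality of Reed--Muller codes, this means $\deg f\le n-r$. $\hfill\square$

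Every $F\in J_k$ satisfies $F^2=0$. We can therefore define
\[
Z(F)=\{u\in A_k:Fu=0\},\qquad I(F)=FA_k,\qquad H(F)=Z(F)/I(F),
\]
and we have
\begin{equation}\label{eq:h}
\dim H(F)=2^k-2\rk F .
\end{equation}

\subsection{Walks in a strip}

A {\em walk} starts at $0$ and has steps $\pm1$. Let $P_r(k)$ be the probability that a uniformly random walk reaches $\pm r$ within $k$ steps. Then
\[
B_r(k)=2^{k-1}P_r(k)
\]
counts the walks of length $k$ that reach $r$ without having visited $-r$. Let $N_r(k)$ count all walks of length $k$ that reach $r$.

We use the standard consequences of the reflection principle \cite[Ch.~III, XIV]{Feller}. If $|2j-k|<r$, the number of walks of length $k$ that avoid $\pm r$ and end at $2j-k$ is
\begin{equation}\label{eq:images}
\sum_{i\in\mathbb Z}(-1)^i\binom{k}{j+ir}.
\end{equation}
Furthermore,
\begin{equation}\label{eq:N}
N_r(n)=\sum_{a+b=n-r}\binom{n}{\min(a,b)},\qquad B_r(n)=N_r(n)-N_{3r}(n)+N_{5r}(n)-\cdots ,
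\end{equation}
where $a,b\ge0$. Thus $N_{n-d}(n)$ is the second bound in (\ref{eq:old}), except that a term with $j=d/2$ is counted only once. The Markov property gives $N_{3r}(n)\le2^{-n}N_{2r}(n)N_r(n)$, and so
\begin{equation}\label{eq:BN}
B_r(n)\sim N_r(n)\qquad\mbox{if }\ r\le n\ \mbox{ and }\ r/\sqrt n\to\infty .
\end{equation}

For a given $R\ge1$, let $p_t(i)$ be the probability that the random walk is at $i$ at time $t$ and has not visited $\pm R$. Reflecting the part of a walk after its last visit to $i+1$ shows that
\begin{equation}\label{eq:unimodal}
p_t(i+2)\le p_t(i),\qquad i\ge0 .
\end{equation}

\section{The upper bound}\label{sec:upper}

For a homogeneous element, a bound follows from Euler characteristics, as in \cite{LN}. An element of $J_k^r$ may however have larger rank than its part of degree $r$. We first show that this does not affect the maximum. The argument is a substitution of the kind commonly used to show that a generic element of an ideal does not depend on the generators.

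\begin{mylemma}\label{lem:generic}
Let $F^*=\sum_{|S|=r}a_Sx^S$, where the $a_S$, $S\subseteq[k]$, are indeterminates, and let $L$ be the field they generate over $K$. Then every $F\in J_k^r$ satisfies $\rk F\le\rk F^*$, the latter rank being taken over $L$. $\hfill\square$
\end{mylemma}

{\em Proof}: Specializing all $a_S$ to $0$ gives $\rk F\le\rk(F^*+F)$. Write $F=\sum_{|S|=r}u_Sx^S$ with $u_S\in A_k$. The substitution $a_S\mapsto a_S+u_S$ is an automorphism of the polynomial ring $A_k[a]$, and it sends $F^*$ to $F^*+F$. The ring $A_k\otimes L$ is the localization of $A_k[a]$ at its nilradical, which is prime. Hence the substitution extends to a ring automorphism of $A_k\otimes L$.

This automorphism need not be $L$-linear, but it preserves the length of every ideal. The ring $A_k\otimes L$ is local with residue field $L$, so the length of an ideal equals its dimension over $L$. Therefore $\rk(F^*+F)=\rk F^*$. $\hfill\square$

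\begin{mytheorem}\label{th:upper}({\bf Rank Bound}).
Let $1\le r\le n$, and let $f:G\to K$ have degree at most $n-r$. Then
\[
\rk\hat f_k\le B_r(k),\qquad k=0,\ldots,n .
\]
$\hfill\square$
\end{mytheorem}

{\em Proof}: By Lemmas~\ref{lem:dict} and \ref{lem:generic}, it is enough to bound the rank of a homogeneous element $F^*$ of degree $r$ in $k$ variables. Multiplication by $F^*$ splits the algebra into $r$ complexes, one for each class of degrees modulo $r$. The integers $j$ with $|2j-k|<r$ lie in different classes. The complex containing such a degree $j$ has Euler characteristic (\ref{eq:images}), up to sign, so its homology has at least that dimension. Summing over $j$ counts all walks that avoid $\pm r$, and gives
\begin{equation}\label{eq:euler}
\dim H(F^*)\ge2^k(1-P_r(k)).
\end{equation}
The theorem now follows from (\ref{eq:h}). $\hfill\square$

Let $e_r=\sum_{|S|=r}x^S\in A_k$. After passing to complements of sets, \cite[Th.~1.2(iii)]{Wildon} states that if $r$ is a power of two, then $H(e_r)$ vanishes in every degree $j$ with $|2j-k|\ge r$. This gives the first part of the next theorem. The second part adapts the parity argument of \cite{LN}.

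\begin{mytheorem}\label{th:equal}({\bf Equality}).
If $r\le n$ is a power of two, then the elementary symmetric Boolean function of degree $n-r$ has $\rk\hat f_k=B_r(k)$ for $k=0,\ldots,n$. If $r=2^s\ell$ with $\ell\ge3$ odd, then $\rho_K(n,n-r)<B_r(n)$ for $n=r+2^{s+1}$. $\hfill\square$
\end{mytheorem}

{\em Proof}: For the symmetric function, the coefficient of $x^S$ in $F_n$ counts the sets $D$ of size $n-r$ with $D\cup S=[n]$, so it is $\binom{|S|}{r}$ modulo $2$. Hence $F_k=e_r\prod_{i\le k}(1+x_i)$, which has the same rank as $e_r$. By Wildon's theorem, the homology of $e_r$ lies in the degrees $j$ with $|2j-k|<r$. Each complex contains at most one of these, so (\ref{eq:euler}) is an equality for $e_r$.

For the second part, the rank of $F^*$ is the rank of the bilinear form that sends $(u,v)$ to the coefficient of $x^{[n]}$ in $F^*uv$. This form is alternating, because $u^2$ is a scalar and $r<n$. Hence $\rk F^*$ is even. Since $n<3r$, formula (\ref{eq:N}) gives
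\[
B_r(n)=N_r(n)\equiv\binom{2^s(\ell+2)}{2^s}\equiv1\pmod2 .
\]
Therefore $\rho_K(n,n-r)\le\rk F^*<B_r(n)$. $\hfill\square$

\begin{myexample}
For $n=12$ and $d=8,9,10,11$, the bound $B_{12-d}(12)$ equals $1092$, $1562$, $2016$, $2048$. It is the exact maximum for $d=8,10,11$. The better of the two bounds in (\ref{eq:old}) is $1588$, $1588$, $2048$, $2048$. $\hfill\square$
\end{myexample}

\section{A construction along the nested subgroups}\label{sec:nested}

We now choose $F_0,F_1,\ldots,F_n$ in turn, making the rank as large as possible at each step. We will see that these ranks are bounded below in terms of a walk that is slowed down at the origin and nowhere else.

\subsection{Two preliminary lemmas}

\begin{mydefinition}
Let $0<\theta\le1$. The {\em delayed walk} is the Markov chain on $\{0,1,2,\ldots\}$ that moves from $i\ge1$ to $i\pm1$ with probability $1/2$ each. From $0$, it moves to $1$ with probability $\theta$ and stays at $0$ otherwise. We write $P^\theta_r(k)$ for the probability that, starting from $0$, it reaches $r$ within $k$ steps. $\hfill\square$
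\end{mydefinition}

Note that $P_r^1=P_r$.

\begin{mylemma}\label{lem:compare}
For all $r\ge1$, $k\ge0$ and $0<\theta\le1$,
\[
P_r^{1/4}(k)\ge P_{r+2}(k),\qquad P_r^{2/5}(k)\ge P_{r+1}(k),\qquad P_r^\theta(k)\ge\theta P_r(k).
\]
$\hfill\square$
\end{mylemma}

{\em Proof}: See the Appendix. $\hfill\square$

For the rest of this section, let $q=|K|$, with $1/q=0$ if $K$ is infinite, and let
\begin{equation}\label{eq:theta}
0<\theta\le\tfrac12\left(1-1/q\right).
\end{equation}
The next lemma is a version for arbitrary fields of an argument of Flanders \cite{Flanders}. Statements of this kind are well known in the study of tensor ranks (cf. \cite[Prop.~2.1]{AKZ}).

\begin{mylemma}\label{lem:compress}
Let $X,Y$ be finite dimensional modules over a $K$-algebra, and let $\mathcal M$ be a $K$-linear space of module homomorphisms $X\to Y$ with largest rank $\mu$. Then there are submodules $V\subseteq X$ and $W\subseteq Y$ such that every map in $\mathcal M$ sends $V$ into $W$, and
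\[
\dim X-\dim V+\dim W\le\mu/\theta .
\]
$\hfill\square$
\end{mylemma}

{\em Proof}: We use induction on $\mu$. If $\mu=0$, take $V=X$ and $W=0$. Otherwise choose $M\in\mathcal M$ of rank $\mu$. The maps in $\mathcal M$ induce a space of homomorphisms $\ker M\to Y/\mathrm{im}\,M$. Let $s$ be the largest rank in this space, attained by the map induced by $N\in\mathcal M$.

In suitable bases, $\alpha M+\beta N$ has a minor of order $\mu+s$ in which $\alpha^\mu\beta^s$ has a nonzero coefficient. At each point of the projective line over $K$, the corresponding submatrix has corank at least $s$, so the minor vanishes to order at least $s$. If $K$ is infinite, this forces $s=0$. Otherwise $(q+1)s\le\mu+s$. In both cases $s\le\mu/q$.

Applying the induction hypothesis to the induced space, we obtain $V\subseteq\ker M$ and $W\supseteq\mathrm{im}\,M$ with $\mathcal MV\subseteq W$ and
\[
\dim X-\dim V+\dim W\le2\mu+\frac s\theta\le\frac\mu\theta\Big(2\theta+\frac1q\Big)\le\frac\mu\theta .
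\]
$\hfill\square$

\subsection{The construction}

\begin{mytheorem}\label{th:nested}({\bf Nested Construction}).
For all $1\le r\le n$ there is a function $f:G\to K$ of degree at most $n-r$, with $F_n$ homogeneous of degree $r$, such that
\[
\rk\hat f_k\ge\max\left\{B_{r+2}(k),\ \tfrac14B_r(k)\right\},\qquad k=0,\ldots,n .
\]
If $|K|\ge8$, it also satisfies $\rk\hat f_k\ge B_{r+1}(k)$ for $k=0,\ldots,n$. $\hfill\square$
\end{mytheorem}

{\em Proof}: Set $F_0=0$. Given $F_k$, choose a form $Q\in A_k$ of degree $r-1$ such that multiplication by $Q$ on $H(F_k)$ has the largest possible rank $\mu_k$, and set
\[
F_{k+1}=F_k+yQ,\qquad y=x_{k+1}.
\]
By Lemmas~\ref{lem:dict} and \ref{lem:compare}, it is enough to prove $\rk F_k\ge2^{k-1}P_r^\theta(k)$ for every $\theta$ satisfying (\ref{eq:theta}). We write $Z_k=Z(F_k)$, $I_k=I(F_k)$ and $h_k=\dim H(F_k)$, and proceed in five steps.

\begin{enumerate}
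\item {\em One step of the recursion.} For $u,v\in A_k$ we have
\begin{equation}\label{eq:step}
F_{k+1}(u+yv)=F_ku+y(Qu+F_kv).
\end{equation}
Hence $\dim Z_{k+1}=2\dim Z_k-\mu_k$, that is,
\begin{equation}\label{eq:hrec}
h_{k+1}=2h_k-2\mu_k .
\end{equation}

\item {\em Leading sets.} The {\em leading set} of a nonzero $u\in A_k$ is the set $S$ that minimizes $\sum_{i\in S}2^i$ among those for which $x^S$ occurs in $u$. If $T$ is disjoint from $S$, then $x^Tu$ has leading set $S\cup T$. The family $\Lambda(V)$ of leading sets of a subspace $V$ has $\dim V$ members. Thus
\[
\mathcal S_k=\Lambda(Z_k)\setminus\Lambda(I_k)
\]
has $h_k$ members.

We claim that $S\in\mathcal S_{k+1}$ implies $S\cap[k]\in\mathcal S_k$. Let $S$ be the leading set of $u+yv\in Z_{k+1}$. By (\ref{eq:step}), we have $u\in Z_k$, and $v\in Z_k$ if $u=0$. Hence $S\cap[k]\in\Lambda(Z_k)$. If $S\cap[k]$ were the leading set of some $F_kw$, then $S$ would be the leading set of $F_{k+1}w$ or of $F_{k+1}yw$. This would contradict $S\notin\Lambda(I_{k+1})$, and the claim follows.

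\item {\em Chains.} We partition each $\mathcal S_k$ into chains under inclusion, using the splitting rule of \cite{BTK}. Start with $\mathcal S_0=\{\emptyset\}$, and write $S^+=S\cup\{k+1\}$. Replace each chain $S_1\subset\cdots\subset S_l$ of $\mathcal S_k$ by
\[
S_1\subset\cdots\subset S_l\subset S_l^+\qquad\mbox{and}\qquad S_1^+\subset\cdots\subset S_{l-1}^+,
\]
and then delete the sets that are not in $\mathcal S_{k+1}$. By Step 2, the result is a partition of $\mathcal S_{k+1}$.

Let $m_k(j)$ be the sum of $\min(l,j)$ over the sizes $l$ of the chains of $\mathcal S_k$. For $l,j\ge1$ we have $\min(l+1,j)+\min(l-1,j)=\min(l,j+1)+\min(l,j-1)$. Therefore
\begin{equation}\label{eq:mrec}
m_{k+1}(j)\le m_k(j-1)+m_k(j+1),\qquad j\ge1 .
\end{equation}

\item {\em Long chains force a large rank.} Apply Lemma~\ref{lem:compress} to the forms of degree $r-1$ acting on the $A_k$-module $H(F_k)$. We obtain ideals $V,W$ between $I_k$ and $Z_k$ with
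\[
J_k^{r-1}V\subseteq W\qquad\mbox{and}\qquad\dim V-\dim W\ge h_k-\mu_k/\theta .
\]
The family $\Lambda(V)\setminus\Lambda(W)$ lies in $\mathcal S_k$ and has at least $\dim V-\dim W$ members. If $S\in\Lambda(V)$, $S\subseteq S'\subseteq[k]$ and $|S'\setminus S|\ge r-1$, then $S'\in\Lambda(W)$. Hence this family has at most $r-1$ members in each chain, and $h_k-\mu_k/\theta\le m_k(r-1)$. Together with (\ref{eq:hrec}), this gives
\begin{equation}\label{eq:hrec2}
h_{k+1}\le2(1-\theta)h_k+2\theta\,m_k(r-1).
\end{equation}

\item {\em The delayed walk.} Put $s_k(0)=2^{-k}h_k$ and $s_k(i)=2^{-k}m_k(r-i)$ for $1\le i\le r$. Then $s_k(r)=0$, and $s_0(i)=1$ for $i<r$. From (\ref{eq:mrec}), (\ref{eq:hrec2}) and $m_k(r)\le h_k$, we obtain
\begin{align*}
s_{k+1}(0)&\le(1-\theta)s_k(0)+\theta s_k(1),\\
s_{k+1}(i)&\le\tfrac12s_k(i-1)+\tfrac12s_k(i+1),\qquad0<i<r .
\end{align*}
The probability that the delayed walk started at $i$ has not reached $r$ after $k$ steps satisfies the same relations with equality. By induction on $k$, it is at least $s_k(i)$. Hence $2^{-k}h_k\le1-P_r^\theta(k)$, and (\ref{eq:h}) completes the proof. $\hfill\square$
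\end{enumerate}

\section{The asymptotic maximum rank}\label{sec:asym}

Replacing $r$ by $r+2$ costs only a factor $1-o(1)$ when $r=o(n)$. When $r$ is proportional to $n$, we need a different construction. We first treat indeterminate coefficients, and then descend to $\F_2$.

Let $d=n-r$. Given coefficients $c=(c_D)$ indexed by the $d$-subsets of $[n]$, put $F_c=\sum_Dc_Dx^{[n]\setminus D}$, which is a form of degree $r$. For $a+b=d$, let $M_{a,b}(c)$ be the matrix whose rows and columns are indexed by the $a$-subsets $S$ and the $b$-subsets $S'$ of $[n]$, with entries
\begin{equation}\label{eq:entry}
c_{S\cup S'}\ \mbox{ if }S\cap S'=\emptyset,\qquad0\ \mbox{ otherwise}.
\end{equation}
This entry is the coefficient of $x^{[n]\setminus S'}$ in $F_cx^S$. Hence
\begin{equation}\label{eq:sumrank}
\rk F_c=\sum_{a+b=d}\rk M_{a,b}(c).
\end{equation}
The {\em generic rank} of a matrix of the form (\ref{eq:entry}) is its rank when the $c_D$ that are allowed to be nonzero are independent indeterminates over $\F_2$. All limits below are taken as $n\to\infty$.

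\subsection{Indeterminate coefficients}

The next proof analyzes a random greedy matching through a branching process, a method due to Spencer \cite{Spencer}. Here many edges share one indeterminate, and they must be chosen together.

\begin{mylemma}\label{lem:greedy}
Fix $\gamma>0$. Let $X,Y$ be disjoint finite sets and let $a,b,u\ge0$ be integers, all depending on $n$, such that
\[
a\to\infty,\qquad0\le b-a=O(1),\qquad a+b\le(1-\gamma)|X|,\qquad2u\le|Y| .
\]
Take as rows the subsets of $X\cup Y$ with $a$ points in $X$ and $u$ points in $Y$. Take as columns those with $b$ points in $X$ and $u$ points in $Y$. Then the generic rank of the matrix (\ref{eq:entry}) is $1-o(1)$ times its number of rows. $\hfill\square$
\end{mylemma}

{\em Proof}: Form the bipartite graph in which a row $S$ and a column $S'$ are adjacent when they are disjoint, and give this edge the {\em color} $S\cup S'$. A color $D$ occurs at a vertex $v$ exactly when $v\subseteq D$, and then on only one edge at $v$. All rows have the same degree $\Delta$, and all columns have the same degree $\Delta'$. There are at least as many columns as rows, so $\Delta'\le\Delta$. Both degrees tend to infinity. Passing to a subsequence, we may assume $\Delta'/\Delta\to\kappa$.

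\begin{enumerate}
\item {\em Greedy matchings give nonzero minors.} Fix $\lambda>0$. Give the colors independent times, uniform in $[0,\Delta]$, and call a color {\em active} if its time is at most $\lambda$. Go through the active colors in order of time. For each, add to the matching all edges of that color whose two ends are still unmatched.

Consider any perfect matching of the matched vertices that uses each color as often as the greedy one. By induction on time, its edges of each color are among those added greedily, so the two matchings coincide. Hence the monomial of the greedy matching occurs exactly once in the corresponding minor. The generic rank is thus at least the size of the greedy matching.

\item {\em Random neighbors.} Let $v'$ be a uniformly random neighbor of a vertex $v$. Then $v'\cap X$ is a uniform subset of $X\setminus v$ of size $a$ or $b$, and it omits each point with probability at least $\gamma$. For $W\subseteq X\setminus v$, it follows that
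\begin{equation}\label{eq:nb1}
\Pr[W\subseteq v']\le(1-\gamma)^{|W|}.
\end{equation}
If $|W|\ge\epsilon|X|$ for a fixed $\epsilon>0$, then Chebyshev's inequality shows that, with probability $1-o(1)$,
\begin{equation}\label{eq:nb2}
|W\cap v'|\ge\epsilon a/2\qquad\mbox{and}\qquad|W\setminus v'|\ge\gamma\epsilon|X|/2 .
\end{equation}

\item {\em The active edges locally form a Poisson tree.} Explore the active edges breadth first from a fixed root. To process a vertex, reveal the times of all colors at it. We claim that, during any bounded number of steps, the following hold with probability $1-o(1)$.

(a) The vertices found leave $\Omega(|X|)$ points of $X$ uncovered, and each of them contains $\Omega(a)$ points of $X$ that lie in no vertex found before it.

(b) Each active color found occurs at only two of the vertices found, namely the ends of the edge along which it was found.

Both hold at the start. Suppose they hold just before $v$ is processed. By (a) and $b-a=O(1)$, we have $|(w\setminus v)\cap X|\to\infty$ for every other vertex $w$ found. By (\ref{eq:nb1}), only a fraction $o(1)$ of the colors at $v$ occur at such a $w$. Among these colors, the revealed ones are inactive by (b), apart from the color of the edge to the parent of $v$. The unrevealed ones are all inactive with probability $1-o(1)$.

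The remaining colors at $v$ have fresh independent times. Hence, up to an error $o(1)$ in total variation, the times of the new edges form a Poisson process on $[0,\lambda]$, and their other ends are independent uniform neighbors of $v$. The rate is $1$ if $v$ is a row and $\kappa$ if $v$ is a column. Applying (\ref{eq:nb2}) to the uncovered set, for one new vertex at a time, preserves (a). A new active color occurs at no old vertex except $v$, and at only one neighbor of $v$. By (a), no new vertex is contained in an old active color. Thus (b) is also preserved.

It follows that each ball of fixed radius around the root, with its times, converges in total variation to the corresponding ball of the branching process with these Poisson rates.

\item {\em Few rows stay unmatched.} Whether the root is matched by time $t\le\lambda$ is determined by the active paths from the root along which the times strictly decrease. The colors on such a path are distinct, so the expected number of these paths with $j$ edges is at most $\lambda^j/j!$. The same bound holds in the branching process. Hence the probabilities that a given row and a given column are unmatched at time $t$ converge to the corresponding probabilities $\alpha(t)$ and $\beta(t)$ for the root of the branching process.

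In a tree, the root is unmatched at time $\lambda$ exactly when each child, attached at some time $t$, is matched before $t$ by the greedy rule run on its own subtree. Therefore
\[
\alpha(\lambda)=\exp\Big(-\int_0^\lambda\beta(t)\,dt\Big).
\]
In the finite graph, equally many rows and columns are matched at each time, and the columns are at least as numerous. By symmetry, this gives $\beta(t)\ge\alpha(t)\ge\alpha(\lambda)$. Thus $\alpha(\lambda)\le e^{-\lambda\alpha(\lambda)}$, which implies $\alpha(\lambda)\le\lambda^{-1/2}$. Since $\lambda$ is arbitrary, the lemma follows from Step 1. $\hfill\square$
\end{enumerate}

\subsection{Binary coefficients}

By the Schwartz--Zippel lemma with multiplicities \cite{DKSS}, a nonzero polynomial of total degree $\mu$ over a finite field $L$ vanishes at a uniformly random point to expected order at most $\mu/|L|$. A determinant vanishes at each point to order at least the corank. Hence a matrix of generic rank $\mu$, evaluated at independent uniform elements of $L$, has expected rank at least
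\begin{equation}\label{eq:SZ}
(1-1/|L|)\,\mu .
\end{equation}
For $L=\F_2$ this loses a factor $2$. We avoid the loss by using binary forms whose matrices split, over a larger field, into blocks in which most coefficients are independent elements of that field.

\begin{mylemma}\label{lem:descent}
Fix $m\ge2$, and suppose that $d\to\infty$ and $d/n\to\delta<1$. There are random coefficients $c_D\in\F_{2^m}$ such that $\rk F_c\le\rho_{\F_2}(n,d)$ always, and
\[
\mathbb E\rk M_{a,b}(c)\ge\left(1-2^{-m}-o(1)\right)\binom na
\]
whenever $a+b=d$, $0\le b-a=O(1)$ and $\binom nb=O\big(\binom na\big)$. $\hfill\square$
\end{mylemma}

{\em Proof}: Let $L=\F_{2^m}$ and $N=m\lfloor n/(4m)\rfloor$. Call the sets $\{2i-1,2i\}$, $1\le i\le N$, the {\em pairs}, and let $X$ be the set of the other $n-2N$ points. Let $\pi$ be a permutation of $[n]$ of order $m$ that fixes each point of $X$ and moves the pairs in cycles of length $m$. A set {\em splits} a pair if it contains exactly one of its points. We choose $c$ uniformly among all families in $L$ such that
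\[
c_D=0\ \mbox{ if $D$ splits a pair},\qquad c_{\pi D}=c_D^2\ \mbox{ for all }D .
\]
Coefficients on different orbits of $\pi$ are independent. If $D$ splits no pair and its orbit has size $m$, then $c_D$ is uniform in $L$.

\begin{enumerate}
\item {\em Descent.} The form $F_c$ is fixed by the semilinear automorphism that squares scalars and sends $x_i$ to $x_{\pi i}$. By Galois descent, the linear forms over $L$ have a basis $y_1,\ldots,y_n$ of fixed elements. We have $y_i^2=0$, and the coefficients of $F_c$ in the basis $y^S$ are fixed by squaring, so they lie in $\F_2$. Thus $F_c$ has the same rank as a form of degree $r$ over $\F_2$, and $\rk F_c\le\rho_{\F_2}(n,d)$.

\item {\em Blocks.} An entry of $M_{a,b}(c)$ can be nonzero only if its row and column split the same set $Q$ of pairs, and contain opposite points of each. So the matrix is a direct sum of blocks, indexed by $Q$ and a choice of one point from each pair of $Q$.

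In one block, regard the $c_D$ as indeterminates, and let $t$ be a further indeterminate. Multiply each row or column that contains $u$ whole pairs by $t^{2u^2}$. Replace $c_D$ by $t^{-w^2}c_D$, where $w$ is the number of pairs in $D$ that are not in $Q$. These operations preserve the generic rank. An entry whose row and column contain $u$ and $u'$ whole pairs is multiplied by $t^{(u-u')^2}$. Setting $t=0$, we see that the generic rank of the block is at least the sum of the generic ranks of its sub-blocks with $u=u'$.

Each sub-block is a matrix as in Lemma~\ref{lem:greedy}, where $Y$ is the set of pairs outside $Q$. If it contains the row $S$, its parameters are $a'=|S\cap X|$, $b'=a'+b-a$ and $u$, and the condition $2u\le|Y|$ is equivalent to $|S\setminus X|\le N$. For all but $o\big(\binom na\big)$ rows, both $|S\cap X|$ and $|S\setminus X|$ are $(1+o(1))a/2$. Since $a/n\to\delta/2<1/2$, the sub-blocks containing these rows satisfy the hypotheses of Lemma~\ref{lem:greedy} with $\gamma=(1-\delta)/2$. That lemma holds for arbitrary sequences of parameters, so it applies uniformly. Hence the generic ranks of the blocks sum to $(1-o(1))\binom na$.

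\item {\em Typical sets.} Let $S$ split the set $Q$ of pairs. Call $S$ {\em typical} if, for each $0<i<m$, it contains strictly fewer than half of the pairs in $\pi^iQ\setminus Q$. We show that almost all $a$-sets are typical.

Fix $i$. Let $\xi$ be the number of pairs in $\pi^iQ\setminus Q$ that are disjoint from $S$, minus the number that are contained in $S$. We need $\xi>0$. First let $S$ contain each point independently with probability $p=a/n$. Then $\xi$ is a sum of $N$ terms in $\{0,\pm1\}$, one for each pair $e$, and this term depends only on $S\cap e$ and $S\cap\pi^{-i}e$. Each term is nonzero with probability at most $2p$. Hence
\[
\mathbb E\,\xi=2Np(1-p)(1-2p)=\Omega(a),\qquad\mathrm{Var}\,\xi=O(a).
\]
Adding or removing random points turns $S$ into a uniform $a$-set. The expected number of points changed is $O(\sqrt a)$, and each changes $\xi$ by $O(1)$. So $\xi>0$ with probability $1-o(1)$ for a uniform $a$-set. The same argument applies to $b$-sets.

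\item {\em Independence within a block.} Delete all rows and columns that are not typical. Since $\binom nb=O\big(\binom na\big)$, the generic ranks of the blocks still sum to $(1-o(1))\binom na$. If $c_D$ occurs in what remains of a block with split set $Q$, then $D$ contains every pair of $Q$. As $D$ is the union of a typical row and a typical column, it omits some pair of $\pi^iQ$ for each $0<i<m$. Hence $D\ne\pi^iD'$ for $0<i<m$ whenever $c_D$ and $c_{D'}$ both occur there, including the case $D'=D$.

The coefficients in one such block therefore belong to different orbits of size $m$, and so they are independent and uniform in $L$. Applying (\ref{eq:SZ}) to each block and summing proves the lemma. $\hfill\square$
\end{enumerate}

\subsection{All degrees}

\begin{mytheorem}\label{th:asym}({\bf Maximum Rank}).
For every $\epsilon>0$ there is an $n_0$ such that, for all $n\ge n_0$, all $1\le r\le n$ and every field $K$ of characteristic $2$,
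\[
(1-\epsilon)B_r(n)\le\rho_K(n,n-r)\le B_r(n).
\]
$\hfill\square$
\end{mytheorem}

{\em Proof}: The upper bound is Theorem~\ref{th:upper}. For the lower bound, we may take $K=\F_2$ and write $\rho=\rho_{\F_2}$. It is enough to show that every sequence of pairs $(n,r)$ with $n\to\infty$ has a subsequence along which $\rho(n,d)\ge(1-o(1))B_r(n)$, where $d=n-r$. We may assume $d/n\to\delta$, and we pass to further subsequences freely. Recall that $B_r(n)\le N_r(n)$.

\begin{enumerate}
\item {\em The case $\delta=1$.} By Theorem~\ref{th:nested}, it suffices to show $B_{r+2}(n)\sim B_r(n)$. Suppose first that $r/\sqrt n$ has a finite limit $\sigma$. By Donsker's theorem, both $P_r(n)$ and $P_{r+2}(n)$ tend to the probability that Brownian motion reaches $\pm\sigma$ by time $1$, which is positive. If instead $r/\sqrt n\to\infty$, we use (\ref{eq:BN}) and
\[
N_r(n)-N_{r+2}(n)\le2\binom n{\lfloor d/2\rfloor}=o(N_r(n)).
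\]
The last estimate holds because $\binom n{\lfloor d/2\rfloor-j}\sim\binom n{\lfloor d/2\rfloor}$ for each fixed $j$.

\item {\em The case $0<\delta<1$.} For $j\le d/2$, we have $\binom n{j-1}/\binom nj\le\delta/(2-\delta)+o(1)$. So the terms of $N_r(n)$ in (\ref{eq:N}) decay geometrically in $|a-b|$. Given $\eta>0$, there is therefore a constant $\ell$ such that the terms with $|a-b|\le\ell$ sum to at least $(1-\eta)N_r(n)$ for large $n$. Lemma~\ref{lem:descent} applies to each of these terms, after transposition if $a>b$. Taking expectations in (\ref{eq:sumrank}) gives
\[
\rho(n,d)\ge(1-2^{-m}-o(1))(1-\eta)N_r(n).
\]
Here $m$ and $\eta$ are arbitrary.

\item {\em The case $\delta=0$.} Suppose first that $d=2a$. Then $N_r(n)\sim\binom na$. If $a\to\infty$, we apply Lemma~\ref{lem:descent} with $b=a$ and arbitrary $m$. If $a$ is constant, choose $\lfloor n/2\rfloor$ disjoint pairs in $[n]$. Put $c_D=1$ when $D$ is a union of $a$ of these pairs, and $c_D=0$ otherwise. The $a$-sets that meet $a$ different pairs index a permutation submatrix of $M_{a,a}(c)$, whose order is $2^a\binom{\lfloor n/2\rfloor}a\sim\binom na$.

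Suppose now that $d$ is odd. Regarding an element of $J_{n-1}^r$ as an element of $J_n^r$ doubles its rank, so $\rho(n,d)\ge2\rho(n-1,d-1)$. Since $N_r(n)\sim2N_r(n-1)$, the result follows from the even case. $\hfill\square$
\end{enumerate}

\section{Evaluation of the maximum rank}\label{sec:cons}

\begin{mycorollary}\label{cor}
Let $K$ be a field of characteristic $2$, and let $1\le r\le n$.
\begin{enumerate}
\item If $r/\sqrt n\to\infty$, then $\rho_K(n,n-r)\sim\sum_{a+b=n-r}\binom n{\min(a,b)}$.
\item If $n\to\infty$ and $r/\sqrt n\to\sigma\in(0,\infty)$, then
\[
\frac{\rho_K(n,n-r)}{2^n}\to\frac12-\frac2\pi\sum_{j\ge0}\frac{(-1)^j}{2j+1}\exp\Big(-\frac{(2j+1)^2\pi^2}{8\sigma^2}\Big).
\]
\item For all such $n$ and $r$,
\begin{equation}\label{eq:defect}
\cos^n\frac\pi{2r}\le1-\frac{\rho_K(n,n-r)}{2^{n-1}}\le2\cos^n\frac\pi{2r+4}.
\end{equation}
\end{enumerate}
$\hfill\square$
\end{mycorollary}

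{\em Proof}: Part 1 follows from Theorem~\ref{th:asym} and (\ref{eq:BN}). Part 2 follows from Theorem~\ref{th:asym}, Donsker's theorem and the classical distribution of the exit time of Brownian motion from an interval.

For Part 3, consider the walk that avoids $\pm R$. Induction on $n$ gives $\sum_ip_n(i)\cos\frac{\pi i}{2R}=\cos^n\frac\pi{2R}$. On the integers $|i|<R$ of the same parity as $n$, both factors in the sum are nonincreasing in $|i|$, by (\ref{eq:unimodal}). For $R\ge2$, the mean of the cosine over these integers is at least $1/2$, since $\cos\frac{\pi i}{2R}\ge1-|i|/R$. Bounding the cosine by $1$, and using Chebyshev's sum inequality, we obtain
\[
\cos^n\frac\pi{2R}\le1-P_R(n)\le2\cos^n\frac\pi{2R}.
\]
For $R=1$ all three terms vanish. We now apply Theorem~\ref{th:upper} with $R=r$ and Theorem~\ref{th:nested} with $R=r+2$. $\hfill\square$

\begin{myexample}
For $r\sim\frac23\sqrt n$, the bounds in (\ref{eq:old}) allow rank $2^{n-1}$. The true maximum is asymptotic to $(0.460\ldots)\,2^n$. $\hfill\square$
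\end{myexample}

\begin{myremark}
For $K=\F_2$, the middle term of (\ref{eq:defect}) is the smallest rate of a quantum CSS code with both check matrices equal to $[f(g+g')]$, as in \cite{CDZ}, when $\deg f\le n-r$. Since Theorem~\ref{th:nested} produces a homogeneous element, the same two bounds hold for the smallest normalized rank defect of a form of degree $r$ in the sense of \cite{Li}. This defect is thus $\exp\big(-(\pi^2/8+o(1))\,n/r^2\big)$ when $r\to\infty$ and $n/r^2\to\infty$. The correlation bound obtained from this defect for arbitrary degree in \cite[Th.~1.2]{Li} has the constant $(\ln3)/18$ in place of $\pi^2/8$. The forms in \cite{Li} are explicit, whereas ours are found by search. $\hfill\square$
\end{myremark}

\section{Conclusions}

We have shown that, for functions of degree at most $n-r$ with values in a field of characteristic $2$, the ranks of the TMFT coefficients are bounded by the gambler's ruin counts $B_r(k)$. The bound is exact when $r$ is a power of two. For every $r$, a Boolean function meets it at all levels after a shift of $r$ by two, and for the last coefficient it is asymptotically sharp, uniformly in the degree.

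When $r$ is not a power of two, we have not determined the exact maximum, and Theorem~\ref{th:equal} shows that it can be smaller than $B_r(n)$. For such a fixed $r$, our results also leave open whether the $n$-th root of the middle term of (\ref{eq:defect}) tends to $\cos\frac\pi{2r}$.

\appendix[Proof of Lemma~\ref{lem:compare}]

We work with power series in $z$, and write $\varphi\succeq\psi$ if $\varphi-\psi$ has nonnegative coefficients. Let $x=1/z$, and let $T_j,U_j$ be the Chebyshev polynomials in $x$, with $U_{-1}=0$. They satisfy
\begin{equation}\label{eq:cheb}
T_{j+1}-T_j=(x-1)(U_j+U_{j-1}),\qquad T_{j+1}=xU_j-U_{j-1}.
\end{equation}

Let $\phi_i$ be the generating function of the time at which the delayed walk started at $i$ first reaches $r$, and put $\phi=\phi_0$. We have $x\phi_0=(1-\theta)\phi_0+\theta\phi_1$, then $2x\phi_i=\phi_{i-1}+\phi_{i+1}$ for $0<i<r$, and $\phi_r=1$. Hence
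\[
\phi=1/\Gamma,\qquad\Gamma=T_r+(1/\theta-1)(x-1)U_{r-1}.
\]
The first of these equations also gives
\begin{equation}\label{eq:hold}
\phi\succeq(1-\theta)z\phi .
\end{equation}
We have $\sum_kP_r^\theta(k)z^k=\phi/(1-z)$, and the case $\theta=1$ gives the corresponding series for $P_R$. For any constant $\omega$, it follows that
\begin{equation}\label{eq:diff}
\sum_k\big(P_r^\theta(k)-\omega P_R(k)\big)z^k=\frac{x\,(T_R-\omega\Gamma)}{(x-1)\,T_R}\,\phi .
\end{equation}

For the walk that avoids $\pm R$, put $w_i=\sum_tp_t(i)z^t$. Solving $w_0=1+zw_1$, $2xw_i=w_{i-1}+w_{i+1}$ for $0<i<R$, and $w_R=0$, we find
\[
w_i=xU_{R-1-i}/T_R,\qquad0\le i\le R .
\]
By (\ref{eq:unimodal}),
\begin{equation}\label{eq:w}
w_2\preceq w_0-1=zw_1,\qquad w_1\preceq zw_0 .
\end{equation}
We evaluate (\ref{eq:diff}) in three cases by means of (\ref{eq:cheb}), and then use (\ref{eq:hold}) and (\ref{eq:w}).

\begin{enumerate}
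\item For $\theta=1/4$, $R=r+2$ and $\omega=1$, we have $T_R-\Gamma=(x-1)(U_{r+1}+2U_r-2U_{r-1})$. So (\ref{eq:diff}) equals
\[
(w_0+2w_1-2w_2)\phi\succeq\left(w_2+\tfrac32zw_1-2w_2\right)\phi\succeq\tfrac12w_2\phi\succeq0 .
\]

\item For $\theta=2/5$, $R=r+1$ and $\omega=1$, we have $T_R-\Gamma=(x-1)(U_r-\frac12U_{r-1})$. So (\ref{eq:diff}) equals
\[
\left(w_0-\tfrac12w_1\right)\phi\succeq\left(\tfrac35zw_0-\tfrac12w_1\right)\phi\succeq0 .
\]

\item For any $\theta$, with $R=r$ and $\omega=\theta$, we have $T_r-\theta\Gamma=(1-\theta)(U_{r-1}-U_{r-2})$. So (\ref{eq:diff}) equals
\[
(1-\theta)\,z\,\frac{w_0-w_1}{1-z}\,\phi\succeq(1-\theta)\,z\,w_0\,\phi\succeq0 .
\]
\end{enumerate}
These are the three inequalities of the lemma. $\hfill\square$

\end{document}
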